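# The Attainable Calibration of Hospital-level Demand Intervals from Regional Forecasts with an Unknown Error Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hospital that plans from a regional forecast needs a prediction interval for its own demand, most of all when that demand is about to exceed anything on record. The DICE model of Yang, Zhang, Glynn and Scheinker supplies such intervals when forecast errors are log-normal. We determine what is possible when the error distribution is unknown and unrestricted. For arbitrary past regional forecasts $F_i$ and a hospital-level forecast $t$, the answer is governed by the effective sample size
$$m=\min_{v\ge1}\Big\{e^v+\sum_i e^{(1-t/F_i)v}\Big\}.$$
The minimax error in the tail probabilities of an interval lies between constant multiples of $m^{-1/2}(\log m)^{-5/6}$ and $m^{-1/2}$. We find its exact order whenever no past forecast is close to $t$. After $n$ days at a constant forecast $F$, the order is $n^{-1/2}$ if $s=t/F\le1$, and $n^{-1/(2s)}(\log n)^{-5/6}$ if $s>1$. The intervals are explicit, allow serially dependent errors, and adapt to an unknown hospital share.

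## 1 Introduction

Decisions to call in staff or postpone surgery depend on the upper quantiles of a hospital's future demand. Epidemic forecasts, however, are usually issued for a region, and they have errors of their own. Yang et al. [1] connect the two levels with three ingredients: Poisson counts, a fixed hospital share, and a multiplicative forecast error. They take the error to be a log-normal autoregression and prove that moment estimators of its parameters are consistent.

The manager's concern is whether the interval has its stated coverage. Consistent moment estimates guarantee this only if the log-normal model is right, since a few moments do not determine a quantile. Nor can one simply use the empirical quantiles of past relative errors. Each observed error mixes forecast error with Poisson noise, in proportions that change with volume, so a day in a surge is not exchangeable with a quiet day.

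This paper asks how well any method can be calibrated when the error distribution is left free. The answer depends on how the *hospital's future* volume compares with the *region's past* volumes.

Suppose, for instance, that regional demand is forecast to rise tenfold after $n$ steady days. A hospital with a 5% share can achieve calibration error of order $n^{-1/2}$. If it uses its own past counts and ignores the regional ones, the best possible order is $n^{-1/20}$, up to a logarithm. A hospital with a 40% share can do no better than $n^{-1/8}$, up to a logarithm, even with all the data.

We make the following contributions.

- We construct distribution-free intervals with a finite-sample guarantee for every forecast history (Theorem 1).
- We prove a lower bound for every history, which matches to within a factor $(\log m)^{5/6}$ (Theorem 3). When past and target volumes are separated, a refined method matches it to within a constant (Theorem 2).
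- We show that an unknown share adds one explicit term. That term is also necessary when the regional forecast is at a record level (Theorem 4).

## 2 Literature

Parametric prediction intervals for counts are treated in [1–3]. Distribution-free coverage conditional on the data goes back to Wilks [4]; see [5] for conformal prediction and [6] for recent sharp results under covariate shift. These methods use exchangeability or a likelihood ratio between past and future. Here that ratio depends on the unknown error distribution.

Work on Poisson mixtures has largely concerned the mixing density, under smoothness assumptions and at a common exposure [7–10]. Teh and Polyanskiy [11] compare Poisson and Gaussian mixtures for bounded mixing distributions. We assume no smoothness, boundedness or moments.

The closest results concern unseen species. Good and Toulmin [12] extrapolate to twice the sample size, and Orlitsky, Suresh and Wu [13] reach a multiple of order $\log n$. Polyanskiy and Wu [14] show that the optimal error at multiple $s$ is $n^{-\min(1/2,1/s)}$, up to logarithms. That problem concerns the zero count. We find that quantiles are polynomially harder, with a transition at $s=1$ instead of $s=2$.

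Several of our ideas have precedents. The interpolation behind the exponent $1/s$ appears in the three-lines arguments of [14, 15], and [15] uses orthogonal polynomial asymptotics for a lower bound. Our weights are modeled on those of Delaigle and Meister [16] for heteroscedastic deconvolution. The Hermite integrals below are classical. To our knowledge, the minimax calibration error has not been determined before, even for a constant forecast history.

## 3 Setting

We observe regional counts $N_i$ and hospital counts $A_i$ for $-n\le i\le-1$, and wish to predict $A_r$ for some $r\ge1$. Write $\mathcal P(\lambda)$ for a Poisson random variable with mean $\lambda$. The forecasts $F_i>0$ are arbitrary fixed numbers. Given the forecast errors $\Gamma_i$, the days are independent, with
$$N_i\sim\mathcal P(F_i\Gamma_i),\qquad A_i\mid N_i\sim\mathrm{Binomial}(N_i,p).$$
This is the form of the model that [1] uses for its bootstrap and predictive distribution. (Its moment calculations hold the Poisson means fixed instead.) Intensive care demand is treated in the same way, with its own share.

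The $\Gamma_i$ have a common unknown distribution $G$ on $[0,\infty)$. For some $d\ge1$ and $\rho<1$, we assume:

**(D)** If two sets of past days are at distance at least $d$, then any square-integrable functions of their respective errors have correlation at most $\rho$.

Condition (D) covers independent errors and errors with a finite range of dependence. It also covers any transformation of a stationary Gaussian AR(1) sequence with coefficient $\rho_0$, and hence the errors in [1]. Indeed, the covariance matrix of that sequence has condition number at most $K=(1+|\rho_0|)^2/(1-|\rho_0|)^2$. Linear functions of disjoint coordinates therefore have correlation at most $(K-1)/(K+1)$. For Gaussian vectors, the largest correlation is attained by linear functions [17].

The hospital-level forecast is $t=pF_r$, and $A_r$ has distribution function
$$Q_t(k)=P(\mathcal P(t\Gamma)\le k),\qquad \Gamma\sim G.$$
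If $\Gamma_r$ is independent of the past, then $Q_t(U)$ is the coverage of an upper endpoint $U$ conditional on the data. Under dependence, $Q_t$ is the marginal distribution, which is also the target in [1].

The *calibration error* of an endpoint $U\in\{0,1,\dots,\infty\}$ at level $\tau\in(0,1)$ is
$$\mathrm{err}_\tau(U)=\max\{\tau-Q_t(U),\;Q_t(U-1)-\tau,\;0\},$$
where $Q_t(-1)=0$ and $Q_t(\infty)=1$. It vanishes exactly when $U$ is a $\tau$-quantile, so there is no penalty for discreteness.

Put $s_i=t/F_i$ for $i<0$, and add a dummy index with $s_0=0$. Define
$$W_t(v)=\sum_{i=-n}^{0}e^{(1-s_i)v},\qquad m(t)=\min_{v\ge1}W_t(v),\qquad m^*(t)=\min_{v\ge1}v^{5/3}W_t(v).$$
We omit $t$ when it is clear. The minimizer $v_*$ of $W$ satisfies $e^{v_*}\le m$, so
$$m\le m^*\le v_*^{5/3}m\le m(\log m)^{5/3}.\tag{3.1}$$

Throughout, $c$ and $C$ are positive constants that depend only on $d$, $\rho$ and any displayed subscripts. The norm $\|\cdot\|_\infty$ is the supremum over integers $k\ge0$.

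## 4 Prediction Intervals with a Known Share

We begin with an exact Fourier representation on the square-root scale. Let $H_j$ be the Hermite polynomials, and let $h_j(x)=(2^jj!\sqrt\pi)^{-1/2}H_j(x)e^{-x^2/2}$ be the orthonormal Hermite functions. Set
$$f_k(x)=\frac{H_{2k}(x)}{H_{2k}(0)}e^{-x^2/2},\qquad g_k(x)=\frac{(-1)^kH_{2k+1}(x)}{\sqrt\pi\,4^kk!}e^{-x^2/2}.$$
We have
$$e^{x^2/2}f_k(x)=\sum_{l=0}^k\frac{k!}{(k-l)!}\frac{(-4x^2)^l}{(2l)!},$$
and the $l$th factorial moment of $\mathcal P(\lambda)$ is $\lambda^l$. Hence, for every past day,
$$Y_i(x):=e^{s_ix^2/2}f_{N_i}(\sqrt{s_i}\,x)\quad\text{has mean}\quad\psi(x):=\mathbb E\cos(2x\sqrt{t\Gamma}).\tag{4.1}$$
For the dummy index we put $Y_0=0$.

To recover $Q_t$ from $\psi$, note that Rodrigues' formula gives
$$\int_{\mathbb R}e^{-x^2}H_j(x)e^{2\mathrm iux}\,dx=\sqrt\pi\,(2\mathrm iu)^je^{-u^2}.$$
Taking $j=2k$ and $j=2k+1$ yields
$$P(\mathcal P(u^2)=k)=h_{2k}(0)\int_{\mathbb R}h_{2k}(x)e^{-x^2/2}\cos(2ux)\,dx,\tag{4.2}$$
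$$P(\mathcal P(u^2)\le k)=\int_0^\infty g_k(x)e^{-x^2/2}\cos(2ux)\,\frac{dx}x.\tag{4.3}$$
For (4.3), both sides have derivative $-2u^{2k+1}e^{-u^2}/k!$ and vanish as $u\to\infty$. Thus $Q_t=\mathcal T\psi$, where
$$\mathcal T\phi(k)=\int_0^\infty g_k(x)e^{-x^2/2}\phi(x)\,\frac{dx}x.$$

The noise in $Y_i(x)$ grows roughly like $e^{s_ix^2/2}$. We therefore use low-volume days for small $x$ and high-volume days for large $x$. Suppose $m>2e$, and let $V$ be the smallest $v\ge1$ for which
$$\sum_{i:\,(1-s_i)v\ge1}e^{(1-s_i)v}\ge m/2.$$
The left side is increasing and right-continuous, and equals $e$ at $v=1$. So $V$ exists and exceeds 1. Define the groups
$$\mathcal L=\{i:(1-s_i)V\le1\},\qquad\mathcal H=\{i:(1-s_i)V\ge1\}.$$
The dummy index belongs only to $\mathcal H$. Let $\mathcal J$ be the disjoint union of the groups, so that a day in both is counted twice.

Within each group, take weights $w_i$ proportional to $e^{(1-s_i)V}$ and summing to one. The terms with $(1-s_i)V>1$ sum to at most $m/2$, by minimality of $V$, while $W(V)\ge m$. Both normalizing sums are therefore at least $m/2$, and
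$$w_i\le(2/m)e^{(1-s_i)V},\qquad i\in\mathcal J.\tag{4.4}$$
For $i\in\mathcal L$ put $\sigma_i=s_i-1+2/V$, which is at least $1/V$. Finally, set
$$a_i(v)=I(v\le V)-e^{-\sigma_iv}\quad(i\in\mathcal L),\qquad a_i(v)=I(v>V)\quad(i\in\mathcal H).$$

*Algorithm 1.*

1. If $m\le2e$, set $\hat Q\equiv1$ and go to Step 4.
2. For each $i\in\mathcal L$, keep each of the $N_i$ patients independently with probability $s_i/(1+\sigma_i)$. Replace each retained patient by an independent geometric count on $\{1,2,\dots\}$ with mean $1+\sigma_i$. Add an independent negative binomial count with generating function $(1+\sigma_i(1-z))^{-1/2}$. Call the total $\tilde A_i$.
3. Compute the following, and truncate it to $[0,1]$:
$$\hat Q(k)=\sum_{i\in\mathcal L}w_iI(\tilde A_i\le k)+\mathcal T\Big[\sum_{i\in\mathcal J}w_ia_i(x^2)Y_i(x)\Big](k).$$
4. Report the endpoints $U_\tau=\inf\{k\ge0:\hat Q(k)\ge\tau\}$.

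Step 2 rescales past counts to the target volume, at the price of extra dispersion. The second term in Step 3 corrects for that dispersion.

**Theorem 1.** *For every forecast history, every $t>0$ and every error sequence satisfying (D), Algorithm 1 satisfies*
$$\mathbb E\|\hat Q-Q_t\|_\infty^2\le C/m.$$

All theorems are proved in the Appendix. Step 4 gives $\mathrm{err}_\tau(U_\tau)\le\|\hat Q-Q_t\|_\infty$ for all $\tau$ simultaneously.

We also obtain the type of guarantee that the bootstrap in [1] is designed to approximate. Let $\varepsilon=\sqrt{C/(\alpha m)}<\delta/2$. With probability at least $1-\alpha$, the interval
$$[U_{\delta/2-\varepsilon},\;U_{1-\delta/2+\varepsilon}]$$
leaves mass at most $\delta/2$ in each tail of $Q_t$. On the same event, its endpoints have calibration error at most $2\varepsilon$ at the levels $\delta/2$ and $1-\delta/2$.

## 5 Prediction Intervals with a Known Share: Separated Volumes

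For $\kappa>1$, call $t$ *$\kappa$-separated* if no $s_i$ lies in $(1/\kappa,\kappa)$. This includes any surge in which $t\ge\kappa\max_{i<0}F_i$.

In this case the error of Algorithm 1 comes from a window of bounded length around $x^2=V$. The functions $f_k$ can be large there, but their increments are bounded. We can therefore gain by using only increments of the $Y_i$.

*Algorithm 2.* If $m\le2e$ or $V\le2\kappa/(\kappa-1)$, run Algorithm 1. Otherwise proceed as follows.

1. For $i\in\mathcal J$, compute $Z_i(x)=Y_i(x)-e^{s_i(x^2-V)/2}Y_i(\sqrt V)$.
2. Estimate $\psi(\sqrt V)$ by
$$\hat\psi=\frac{\sum_{\mathcal L}w_iZ_i(\sqrt{V-1})-\sum_{\mathcal H}w_iZ_i(\sqrt{V-1})}{\sum_{\mathcal H}w_ie^{-s_i/2}-\sum_{\mathcal L}w_ie^{-s_i/2}}.$$
3. Run Algorithm 1 with each $Y_i(x)$ replaced by $Z_i(x)+e^{s_i(x^2-V)/2}\hat\psi$.

**Theorem 2.** *If $t$ is $\kappa$-separated and (D) holds, Algorithm 2 satisfies*
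$$\mathbb E\|\hat Q-Q_t\|_\infty^2\le C_\kappa/m^*.$$

## 6 Limits on Calibration with Biased and Unbiased Forecasts

The next result applies to every history and every rule, including randomized rules that know $p$.

**Theorem 3.** *Fix a forecast history, $t=pF_r>0$ and $\tau\in(0,1)$. There are two error distributions $G_+$ and $G_-$ such that, with independent errors, every endpoint $U$ satisfies*
$$\max_{G\in\{G_+,G_-\}}\mathbb E_G\,\mathrm{err}_\tau(U)\ge\frac{c\min(\tau,1-\tau)}{\sqrt{m^*}}.$$
*If $t\ge C_\tau\log m$, both distributions can be chosen to have mean one.*

Let $\mathcal R_\tau$ be the minimax expected calibration error over all error sequences satisfying (D). Theorems 1–3 give
$$\frac{c_\tau}{\sqrt{m^*}}\le\mathcal R_\tau\le\frac C{\sqrt m}\quad\text{always},\qquad \mathcal R_\tau\asymp_{\tau,\kappa}\frac1{\sqrt{m^*}}\quad\text{if $t$ is $\kappa$-separated}.$$
By (3.1), the general bounds also match whenever $v_*$ is bounded. Once the hospital forecast exceeds a logarithmic number of patients, the same bounds hold even if the forecasts are known to be unbiased.

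The exponent $5/6$ comes from the discreteness of the counts. The window around $x^2=V$ contributes a factor $V^{-1}$ to the integral defining $\mathcal T$. When $k\approx V/4$, the Hermite function $g_k$ has its turning point in that window, and is larger there by a factor $V^{1/6}$.

## 7 Prediction Intervals with an Unknown Share

The share enters the exponent of the error, so we want a method that adapts to it. Fix $\kappa>1$. Let $\mathcal E_\kappa(t)$ equal $m^*(t)^{-1/2}$ if $t$ is $\kappa$-separated, and $m(t)^{-1/2}$ otherwise. This function is lower semicontinuous and at most 1. Put
$$\nu=\sum_{i<0}\min(1,F_i/F_r),\qquad X=\sum_{i<0}A_i,\qquad T=\sum_{i<0}N_i.$$
For integers $j\ge0$, let $t_j$ be the largest $t\in(0,F_r]$ with $\mathcal E_{\sqrt\kappa}(t)\le2^j\nu^{-1/2}$. Set $t_j=0$ if there is none. These numbers do not depend on the counts.

*Algorithm 3.*

1. If $X<\sqrt\nu$, return $\hat Q\equiv1$.
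2. Otherwise, set $\hat t=F_rX/T$ and find the smallest $j$ with $t_j\ge\hat t$.
3. Compute an estimate $\hat Q^{(j)}$ of $Q_{t_j}$. Use Algorithm 2 with parameter $\sqrt\kappa$ if $t_j$ is $\sqrt\kappa$-separated, and Algorithm 1 otherwise.
4. Let $B_k$ be the time of the $(k+1)$th success in Bernoulli trials with success probability $\hat t/t_j$. Return $\hat Q(k)=\mathbb E_{B_k}\hat Q^{(j)}(B_k-1)$.

Endpoints are read from $\hat Q$ as before.

**Theorem 4.** *Under (D), for all $0<p\le\bar p\le1$, Algorithm 3 satisfies*
$$\mathbb E\|\hat Q-Q_{pF_r}\|_\infty\le C_\kappa\big\{\mathcal E_\kappa(\bar pF_r)+(1+\nu)^{-1/2}\big\}.$$
*Conversely, with independent errors, every endpoint $U$ that is computed without knowing $p$ satisfies*
$$\sup_{p\le\bar p,\;G}\mathbb E\,\mathrm{err}_\tau(U)\ge c_\tau\Big\{m^*(\bar pF_r)^{-1/2}+\Big(1+\sum_{i<0}F_i/F_r\Big)^{-1/2}\Big\}.$$

Algorithm 3 uses neither $p$ nor $\bar p$. If $F_r\ge\max_{i<0}F_i$, the second terms of the two bounds are equal. If $\bar pF_r$ is also $\kappa$-separated, the whole problem is solved to within a constant factor.

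## 8 Results for Particular Forecast Histories

### 8.1 A Surge after a Steady Period

Suppose $s_i=s$ for all past days. If $s\le1$, then $W$ is increasing, and $m=m^*=W(1)\asymp n$.

If $s>1$, put $\ell=(\log n)/s$. Then
$$W(v)=e^\ell\big(e^{v-\ell}+e^{(s-1)(\ell-v)}\big)\ge e^\ell e^{\min(1,s-1)|v-\ell|},\qquad W(1+\ell)\le2e^{1+\ell}.$$
It follows that $m\asymp n^{1/s}$. Uniformly in $s\ge\kappa$, it also follows that $m^*\asymp_\kappa n^{1/s}(1+\ell)^{5/3}$, and so
$$\mathcal R_\tau\asymp_{\tau,\kappa}n^{-1/(2s)}\Big(1+\frac{\log n}s\Big)^{-5/6}.$$
In particular, with a known share, the minimax error vanishes if and only if $s=o(\log n)$.

A regional surge by a factor $R$ gives $s=pR$. The hospital counts alone follow the same model with share 1 and errors $p\Gamma_i$, which gives $s=R$. Regional counts thus enlarge the surge that can be handled at the rate $n^{-1/2}$ by exactly the factor $1/p$. This proves the claims in Section 1.

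### 8.2 An Earlier Wave

Suppose there are $\sqrt n$ busy days with $s_i=1/2$ and $n$ quiet days with $s_i=2$. Either group alone has $m\asymp\sqrt n$. Together they give
$$W(v)=e^v+\sqrt n\,e^{v/2}+ne^{-v},$$
which is minimized near $v=\frac13\log n$. Hence $m\asymp n^{2/3}$ and $\mathcal R_\tau\asymp_\tau n^{-1/3}(\log n)^{-5/6}$. The combined history is worth polynomially more than the sum of its parts.

### 8.3 Vanishing Volumes

Fix $t$ and let days accumulate. For any $v_0\ge1$,
$$\min\Big(e^{v_0},\sum_{i<0}e^{-v_0t/F_i}\Big)\le m\le e^{v_0}\Big(1+\sum_{i<0}e^{-v_0t/F_i}\Big).$$
Therefore $\mathcal R_\tau\to0$ if and only if $\sum_ie^{-a/F_i}=\infty$ for every $a>0$. This is the counterpart for counts of the Gaussian deconvolution criterion in [16].

## 9 Conclusions

Hospital-level demand intervals can be calibrated without a parametric model for the forecast error. Their attainable accuracy is governed by an effective sample size that requires only a one-dimensional convex minimization. After a steady period, the usual square-root rate holds until the hospital's forecast exceeds the region's past volume. Beyond that point, no distribution-free method retains it.

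For histories that are not separated, our bounds can differ by a factor of up to $(\log m)^{5/6}$, and we have not determined the exact logarithm. We have not optimized the constants or evaluated the methods on hospital data. The model assumes a constant share and a common error distribution, and it does not cover forecasts that react to past counts.

## Appendix

For a random variable $\xi$, we write $\|\xi\|_2=(\mathbb E\xi^2)^{1/2}$.

### A.1 Hermite Functions

Let $\mu=\sqrt{2j+1}$, so that $h_j''=(x^2-\mu^2)h_j$. We use two classical estimates. The first [18] is
$$|h_j(x)|\le C\big(\mu^{2/3}+|x^2-\mu^2|\big)^{-1/4}.\tag{A.1}$$
The second [19, Theorem 8.22.9] is that, as $j\to\infty$,
$$j^{1/12}h_j\big(\mu+2^{-1/2}j^{-1/6}z\big)\to2^{1/4}\mathrm{Ai}(z)\tag{A.2}$$
uniformly for bounded $z$. Here $\mathrm{Ai}$ is the Airy function, and $\mathrm{Ai}(0)>0$.

**Lemma 1.** *For all $k\ge0$, $a>0$ and $x,y\ge0$:*

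1. $\int_a^{2a}(f_k(u)^2+g_k(u)^2)\,du/u\le C$.
2. $|g_k(x)|\le C(1+x)^{1/3}$.
3. $|f_k(x)-f_k(y)|\le3+|x^2-y^2|$.
4. *With $\omega=\sqrt{4k+3}$, we have $(-1)^kg_k\ge c\,\omega^{1/3}$ on $[\omega,\omega+1/\omega]$.*

*Proof.* Let $b_k=h_{2k}(0)^2=\pi^{-1/2}4^{-k}\binom{2k}k\asymp(k+1)^{-1/2}$. Then
$$f_k=(-1)^kb_k^{-1/2}h_{2k},\qquad g_k=(-1)^k\sqrt{(4k+2)b_k}\,h_{2k+1}.$$
In each case the multiplier of $h_j$ has order $\mu^{1/2}$. By (A.1), the square of either function is at most
$$C\min\big(\mu^{2/3},\,|1-x^2/\mu^2|^{-1/2}\big).$$
Part 1 follows because $\int_a^{2a}|1-u^2|^{-1/2}du/u$ is bounded in $a$. Part 2 follows by treating $x\le\mu/2$ and $x>\mu/2$ separately.

On $[\mu,\infty)$, the differential equation shows that $h_j^2$ is convex. Since it tends to zero, it is nonincreasing. Hence $h_j$ has no zero there, and is positive. Also $(h_j'^2)'=2(x^2-\mu^2)h_jh_j'\le0$ there. Part 4 now follows from (A.2) for large $k$, since $1/\mu=o(j^{-1/6})$, and from positivity for the remaining $k$.

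For part 3, take $j=2k$. The function $f_k'^2+(\mu^2-x^2)f_k^2$ equals $\mu^2$ at zero and has derivative $-2xf_k^2\le0$. Thus $f_k^2\le4/3$ on $[0,\mu/2]$, and $|f_k'|\le\mu$ on $[0,\mu]$. The last bound extends beyond $\mu$ by the preceding paragraph. So $|f_k'(x)|\le2x$ for $x\ge\mu/2$. Splitting the increment at $\mu/2$ proves part 3. ∎

### A.2 Sums under Dependence

Suppose each $\xi_i$ is a function of $\Gamma_i$ and of its own independent randomization. Then $(\xi_i)$ also satisfies (D). Indeed, conditioning on the errors preserves covariances between functions of disjoint sets of days, and does not increase variances.

For centered variables satisfying (D), Theorem 2.1 of [20] gives
$$\mathbb E\Big|\sum\xi_i\Big|^q\le C\Big\{\sum\mathbb E|\xi_i|^q+\Big(\sum\mathbb E\xi_i^2\Big)^{q/2}\Big\},\qquad q=2,4.\tag{A.3}$$
Stationarity is not required.

**Lemma 2.** *Let integer-valued variables $\xi_i$ satisfy (D). Let $0\le w_i\le\varepsilon\le1$ and $\sum w_i=1$. Then $\Xi(k)=\sum w_i\{I(\xi_i\le k)-P(\xi_i\le k)\}$ satisfies $\mathbb E\|\Xi\|_\infty^2\le C\varepsilon$.*

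*Proof.* Subtract an independent uniform variable on $(0,1)$ from each $\xi_i$. This leaves $\Xi$ unchanged at the integers and makes the distribution $\sum w_iP(\xi_i\in\cdot)$ continuous. At level $l$, divide the line into $2^l$ intervals of equal mass under this distribution, with the partitions nested.

By (A.3), the increment of $\Xi$ over one such interval has fourth moment at most $C(\varepsilon^32^{-l}+\varepsilon^24^{-l})$. The largest increment at level $l$ therefore has $L^4$ norm at most $C(\varepsilon^{3/4}+\varepsilon^{1/2}2^{-l/4})$.

Take $l_0=\lceil\log_2(1/\varepsilon)\rceil$. A half-line ending at a level-$l_0$ division point is a disjoint union of at most one interval from each level. By monotonicity, other endpoints add at most $2^{-l_0}\le\varepsilon$. Summing over levels bounds the $L^4$ norm of $\|\Xi\|_\infty$ by $C(l_0\varepsilon^{3/4}+\varepsilon^{1/2})\le C\varepsilon^{1/2}$. ∎

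### A.3 Proof of Theorem 1

Given $t\Gamma_i=\lambda$, the generating function of $\tilde A_i$ at $z=1-y$ is
$$(1+\sigma_iy)^{-1/2}\,\mathbb E\Big(1-\frac{s_iy}{1+\sigma_iy}\Big)^{N_i}=(1+\sigma_iy)^{-1/2}\exp\Big(-\frac{\lambda y}{1+\sigma_iy}\Big).$$
This is the generating function of $\mathcal P\big((\sqrt\lambda+\sqrt{\sigma_i/2}\,\xi)^2\big)$ with $\xi$ standard normal. By (4.3),
$$P(\tilde A_i\le k)=\mathcal T[e^{-\sigma_ix^2}\psi](k).$$
Moreover, $\sum_{\mathcal L}w_ie^{-\sigma_iv}+\sum_{\mathcal J}w_ia_i(v)=1$. Before truncation, which can only reduce the error, we therefore have
$$\hat Q-Q_t=\Xi+\mathcal TD,\qquad D(x)=\sum_{\mathcal J}w_ia_i(x^2)\{Y_i(x)-\psi(x)\}.\tag{A.4}$$
Here $\Xi$ is the process of Lemma 2 for the $\tilde A_i$. By (4.4), $w_i\le2e/m$ on $\mathcal L$, so $\mathbb E\|\Xi\|_\infty^2\le C/m$.

Write $v=x^2$ and $\beta_i(v)=|a_i(v)|e^{(s_i-1)(v-V)/2}$. Then (4.4) gives
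$$w_i^2a_i(v)^2e^{(s_i-1)v}\le(2/m)\,w_i\beta_i(v)^2.\tag{A.5}$$
We claim that
$$\beta_i(v)\le C\min(v/V,\,V/v).\tag{A.6}$$
There are three cases.

- If $i\in\mathcal L$ and $v\le V$, convexity of $\sinh$ gives $\beta_i(v)\le2e\sinh(\sigma_iv/2)e^{-\sigma_iV/2}\le ev/V$.
- If $i\in\mathcal L$ and $v>V$, then $\beta_i(v)\le e^{-\sigma_iv/2}\le e^{-v/(2V)}$.
- If $i\in\mathcal H$, then $\beta_i(v)\le I(v>V)e^{-(v-V)/(2V)}$.

By (4.1), the terms of $D$ with $i<0$ are centered. Apply (A.3) within each group, and bound the dummy term using $|\psi|\le1$. With (A.5) and (A.6), this gives
$$e^{-v}\,\mathbb ED(x)^2\le\frac Cm\min(v/V,V/v)^2\sum_{\mathcal J}w_i\,\mathbb Ef_{N_i}(\sqrt{s_i}\,x)^2,$$
where the expectation on the right is read as 1 for $i=0$.

Let $I_l=[2^l\sqrt V,2^{l+1}\sqrt V]$ for $l\in\mathbb Z$. Apply Cauchy–Schwarz on each $I_l$, and use Lemma 1(1) first for $g_k$ and then for $f_{N_i}$. We obtain
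$$\big\|\,\|\mathcal TD\|_\infty\big\|_2\le C\sum_l\Big(\int_{I_l}e^{-x^2}\mathbb ED(x)^2\frac{dx}x\Big)^{1/2}\le\frac C{\sqrt m}\sum_l4^{-|l|}.$$
Together with (A.4), this proves the theorem. ∎

### A.4 Proof of Theorem 2

If $m\le2e$, the claim follows from (3.1). Otherwise, every $i\in\mathcal H$ has $s_i<1$, and hence $s_i\le1/\kappa$. For $v\ge V$ it follows that
$$W(v)\ge(m/2)e^{(1-1/\kappa)(v-V)}.$$
Thus $v_*\le V+C_\kappa$, and (3.1) gives $m^*\le C_\kappa V^{5/3}m$. It is therefore enough to bound the root mean square error by $C_\kappa m^{-1/2}V^{-5/6}$. Theorem 1 does this when $V\le2\kappa/(\kappa-1)$.

Assume now that $V>2\kappa/(\kappa-1)$. Every $i\in\mathcal L$ has $s_i\ge1-1/V>1/\kappa$, and hence $s_i\ge\kappa$. By (4.4) and Lemma 2,
$$\mathbb E\|\Xi\|_\infty^2\le Ce^{-(\kappa-1)V}/m,$$
which is small enough.

Put $\zeta_i(x)=\psi(x)-e^{s_i(v-V)/2}\psi(\sqrt V)$, where again $v=x^2$. For $i<0$, (4.1) and Lemma 1(3) give
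$$\mathbb EZ_i(x)=\zeta_i(x),\qquad|Z_i(x)|\le e^{s_iv/2}(3+s_i|v-V|).\tag{A.7}$$
For the dummy index, $|Z_0-\zeta_0|\le2$.

Replacing each $Z_i$ by $\zeta_i$ in the formula for $\hat\psi$ gives exactly $\psi(\sqrt V)$. The denominator in that formula is at least $e^{-1/(2\kappa)}-e^{-\kappa/2}>0$. By (A.3), (A.7) and (4.4),
$$\|\hat\psi-\psi(\sqrt V)\|_2^2\le\frac{C_\kappa e^V}m\sum_{\mathcal J}w_ie^{-s_i}(3+s_i)^2\le\frac{C_\kappa e^V}m.$$

The decomposition (A.4) now holds with
$$D(x)=\sum_{\mathcal J}w_ia_i(v)\big\{Z_i(x)-\zeta_i(x)+e^{s_i(v-V)/2}(\hat\psi-\psi(\sqrt V))\big\}.$$
Using the triangle inequality, (A.3), (A.5) and (A.7), we get
$$e^{-v/2}\|D(x)\|_2\le\frac{C_\kappa}{\sqrt m}\max_{i\in\mathcal J}\beta_i(v)(3+s_i|v-V|).$$

In both groups, the definitions give $\beta_i(v)\le e^{-|s_i-1||v-V|/2}$. Take the geometric mean of this bound and (A.6). Separation gives $|s_i-1|\ge(1-1/\kappa)\max(1,s_i)$. Hence the maximum above is at most
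$$C_\kappa(v/V)^{1/2}e^{-c_\kappa|v-V|}.$$
Finally, Lemma 1(2) and Minkowski's inequality yield
$$\big\|\,\|\mathcal TD\|_\infty\big\|_2\le\frac{C_\kappa}{\sqrt m}\int_0^\infty(1+v)^{1/6}\Big(\frac vV\Big)^{1/2}e^{-c_\kappa|v-V|}\frac{dv}v\le\frac{C_\kappa}{\sqrt m\,V^{5/6}}.\qquad∎$$

### A.5 Proof of Theorem 3

We use the following two-point bound. Suppose that two models have data distributions within total variation distance $1/2$. Suppose also that, for some $k$, one has $Q(k)\le\tau-\Delta$ and the other has $Q(k)\ge\tau+\Delta$. An endpoint $U\le k$ has error at least $\Delta$ in the first model, and an endpoint $U>k$ has error at least $\Delta$ in the second. So one of the expected errors is at least $\Delta/4$.

*The perturbation.* Let $v$ minimize $v^{5/3}W(v)$ on $[1,\infty)$. Then $v\le v_*\le\log m$. Choose $k\ge0$ so that $\omega^2:=4k+3$ lies in $[v+1,v+5)$. Fix a smooth function $b\ge0$, supported in $[0,1]$ and not identically zero. Define
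$$\phi(x)=b(\omega(|x|-\omega)),\qquad\chi(u)=\frac1\pi\int_{\mathbb R}\phi(x)\cos(2ux)\,dx,\qquad q(u)=\frac2{\pi\omega}\Big(1+\frac{u^2}{\omega^2}\Big)^{-2}.$$
Here $q$ is a probability density with second moment $\omega^2$. Fourier inversion gives $\int\chi(u)\cos(2ux)\,du=\phi(x)$, and in particular $\int\chi=0$. Integration by parts gives $|\chi|\le Cq$, uniformly in $\omega$. Rescale $b$ once so that $|\chi|\le q$.

Let $\epsilon=\min(\tau,1-\tau)/2$. For $|\eta|\le1$, define $G_\eta$ by letting $t\Gamma$ equal

- $u^2$, where $u$ has density $q+\eta\chi$, with probability $\epsilon$;
- $0$ with probability $a$;
- $M$ with probability $1-\epsilon-a$.

Write $Q^\eta$ for the corresponding $Q_t$.

For $M\ge M_0:=2k+4/\epsilon$, Chebyshev's inequality gives $P(\mathcal P(M)\le k)\le\epsilon$. Then $Q^0(k)$ is affine and strictly increasing in $a$. It is at most $2\epsilon\le\tau$ at $a=0$, and at least $\tau$ at $a=\tau$. Choose $a=a(M)\in[0,\tau]$ so that $Q^0(k)=\tau$.

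Since $\phi$ vanishes near zero, $\int u^2\chi(u)\,du=0$. Thus, for every $\eta$,
$$\mathbb E(t\Gamma)=\epsilon\omega^2+(1-\epsilon-a(M))M.$$
This is continuous in $M$ and at most $C_\tau v$ at $M_0$. It tends to infinity because $1-\epsilon-a\ge\epsilon$. If $t\ge C_\tau\log m$, we can therefore choose $M$ so that $\mathbb E\Gamma=1$. Otherwise take $M=M_0$.

*The data distributions are close.* Consider a day with ratio $s$, and let $p_\eta$ be the probability mass function of its regional count. Put $\tilde\phi(x)=\phi(x/\sqrt s)$ and $\Phi(x)=e^{-x^2/2}\tilde\phi(x)$. By (4.2),
$$p_\eta(j)-p_0(j)=\epsilon\eta\,h_{2j}(0)\langle h_{2j},\Phi\rangle,$$
with the inner product of $L^2(\mathbb R)$.

The function $y\mapsto P(\mathcal P(y^2)=j)/(\pi b_j)$ is a probability density on $\mathbb R$ with second moment $j+\frac12$. Substituting $u=\sqrt s\,y$ and applying Jensen's inequality gives
$$p_0(j)\ge\epsilon\int q(u)P(\mathcal P(u^2/s)=j)\,du\ge\frac{2\epsilon\sqrt s\,b_j}\omega\Big(1+\frac{s(4j+1)}{\omega^2}\Big)^{-2}.$$
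Since $x^2h_{2j}-h_{2j}''=(4j+1)h_{2j}$, Bessel's inequality yields
$$\sum_j\frac{(p_\eta(j)-p_0(j))^2}{p_0(j)}\le\frac{\eta^2\omega}{\sqrt s}\int_{\mathbb R}\Big\{\Phi+\frac s{\omega^2}(x^2\Phi-\Phi'')\Big\}^2dx.$$

Now $x^2\Phi-\Phi''=e^{-x^2/2}(\tilde\phi+2x\tilde\phi'-\tilde\phi'')$. The support of $\tilde\phi$ has length at most $2\sqrt s/\omega$. On it,
$$\sqrt s\,\omega\le|x|\le2\sqrt s\,\omega,\qquad|\tilde\phi'|\le C\omega/\sqrt s,\qquad|\tilde\phi''|\le C\omega^2/s.$$
The expression in braces is therefore at most $C(1+s)e^{-s\omega^2/2}$ in absolute value. Because $\omega^2\ge v+1$, the chi-square divergence for this day is at most
$$C\eta^2(1+s)^2e^{-s\omega^2}\le C\eta^2e^{-sv}.$$

The hospital counts add no information, since their distribution given the $N_i$ does not involve $G$. Take $\eta=c_0e^{v/2}W(v)^{-1/2}$, which is at most $c_0$. Summing over days, the Kullback–Leibler divergence of the data under $G_{\pm\eta}$ from the data under $G_0$ is at most $Cc_0^2$. For a small absolute constant $c_0$, Pinsker's inequality puts the data distributions under $G_\eta$ and $G_{-\eta}$ within total variation distance $1/2$.

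*The targets are far apart.* By (4.3), $Q^{\pm\eta}(k)=\tau\pm\epsilon\eta\,\mathcal T\phi(k)$. By Lemma 1(4),
$$|\mathcal T\phi(k)|\ge c\,\omega^{1/3}e^{-\omega^2/2}\omega^{-2}\ge c\,v^{-5/6}e^{-v/2}.$$
The two-point bound applies with $\Delta=c\,\epsilon\,v^{-5/6}W(v)^{-1/2}=c\,\epsilon/\sqrt{m^*}$. ∎

### A.6 Proof of Theorem 4

*Upper bound.* The error is at most 1. We may therefore assume that $\nu$ is large enough for $\theta:=1/\log\nu$ to satisfy $0<\theta\le\min(1,\sqrt\kappa-1)$. Write $t=pF_r$. We bound four contributions to the error.

*(a) Few hospital patients.* On $\{X<\sqrt\nu\}$ the error equals $z:=1-Q_t(0)$. Concavity of $1-e^{-x}$ gives $P(A_i>0)\ge\min(1,F_i/F_r)z$. Thus $\sum I(A_i>0)$, which is at most $X$, has mean at least $\nu z$. By (A.3), its variance is at most $C$ times its mean.

If $z\ge2\nu^{-1/2}$, Chebyshev's inequality gives $P(X<\sqrt\nu)\le C/(\nu z)$. For every $z$, this event therefore contributes at most $C\nu^{-1/2}$.

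*(b) Overestimating the share.* Given the $N_i$, the variable $X$ is binomial with parameters $T$ and $p$. Let $y=\max(\sqrt\nu,(1+\theta)pT)$. Chernoff's bound gives
$$P(X\ge y\mid T)\le e^{pT\theta-y\log(1+\theta)}\le e^{-\sqrt\nu\,\theta^2/8}\le C\nu^{-1/2}.$$
We may thus restrict attention to the event on which $X\ge\sqrt\nu$ and $\hat t\le t':=\min(F_r,(1+\theta)\bar pF_r)$.

*(c) Estimating $Q_{\hat t}$.* Put $\bar t=\bar pF_r$ and $\lambda=t'/\bar t\in[1,1+\theta]$. Then
$$W_{t'}(v)=e^{-(\lambda-1)v}W_{\bar t}(\lambda v).$$
This is at least $W_{\bar t}(\lambda v)/e$ for $v\le\log\nu$. For larger $v$ we have $W_{t'}(v)\ge e^v\ge\nu$. If $\bar t$ is $\kappa$-separated, then $t'$ is $\sqrt\kappa$-separated. Consequently,
$$\mathcal E_{\sqrt\kappa}(t')\le4\mathcal E_\kappa(\bar t)+\nu^{-1/2}.$$

Let $j_0$ be the least $j\ge0$ with $\mathcal E_{\sqrt\kappa}(t')\le2^j\nu^{-1/2}$. Then $t_{j_0}\ge t'\ge\hat t$, so the algorithm selects an index $j\le j_0$. Step 4 is binomial thinning. It maps $Q_{t_j}$ to $Q_{\hat t}$ and is a contraction in $\|\cdot\|_\infty$. On our event, therefore,
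$$\|\hat Q-Q_{\hat t}\|_\infty\le\sum_{j\le j_0:\,t_j>0}\|\hat Q^{(j)}-Q_{t_j}\|_\infty.$$
By Theorems 1 and 2, the right side has expectation at most $C_\kappa2^{j_0}\nu^{-1/2}\le C_\kappa(\mathcal E_\kappa(\bar t)+\nu^{-1/2})$.

*(d) Replacing $\hat t$ by $t$.* The Hellinger affinity of $\mathcal P(a)$ and $\mathcal P(a')$ is $\exp(-(\sqrt a-\sqrt{a'})^2/2)$. Their total variation distance is thus at most $|\sqrt a-\sqrt{a'}|$, and
$$\|Q_{\hat t}-Q_t\|_\infty\le\int\min\big(1,\sqrt\gamma\,|\sqrt{\hat t}-\sqrt t|\big)\,dG(\gamma).\tag{A.8}$$
For $T\ge1$,
$$\mathbb E\big[(\sqrt{\hat t}-\sqrt t)^2\mid(N_i,\Gamma_i)_{i<0}\big]\le F_r/T\le2F_r/(1+T).$$
Also $\mathbb E[(1+T)^{-1}\mid(\Gamma_i)_{i<0}]\le1/\sum F_i\Gamma_i$.

For $\gamma>0$, put $S_\gamma=\sum_{i<0}\min(1,F_i/F_r)I(\Gamma_i\ge\gamma)$. Then $\sum F_i\Gamma_i\ge F_r\gamma S_\gamma$. The mean of $S_\gamma$ is $\nu G[\gamma,\infty)$, and by (A.3) its variance is at most $C$ times its mean. Restricted to $\{T\ge1\}$, the integrand in (A.8) thus has second moment at most
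$$\mathbb E\min(1,2/S_\gamma)\le\frac4{\mathbb ES_\gamma}+P\big(S_\gamma<\tfrac12\mathbb ES_\gamma\big)\le\frac C{\nu\,G[\gamma,\infty)}.$$
The variable $G[\Gamma,\infty)$ is stochastically at least as large as a uniform variable on $(0,1)$. Hence $\int G[\gamma,\infty)^{-1/2}dG(\gamma)\le2$, and (A.8) contributes at most $C\nu^{-1/2}$.

Adding (a)–(d) proves the upper bound.

*Lower bound.* Theorem 3 with $p=\bar p$ gives the first term. For the second, let $\lambda_0=-\log\tau$ and $\eta=c_\tau(1+\sum_{i<0}F_i/F_r)^{-1/2}$. Consider two models in which $\Gamma$ is constant, with
$$p\Gamma=(1\pm\eta)\lambda_0/F_r,\qquad(1-p)\Gamma=M.$$
For large $M$, both shares are at most $\bar p$.

The variables $A_i$ and $N_i-A_i$ are independent Poisson counts, and only the means of the $A_i$ differ between the models. Each model has Kullback–Leibler divergence at most $\eta^2\lambda_0\sum F_i/F_r$ from the model with $\eta=0$. For small $c_\tau$, the two are therefore within total variation distance $1/2$.

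Their values of $Q(0)$ are $\tau^{1\pm\eta}$. These lie on opposite sides of $\tau$, at a distance of order $\eta$. The two-point bound of Section A.5 gives the second term. The larger of the two lower bounds is at least half their sum, which completes the proof. ∎
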